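\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\bn}{\bar{n}}
\newcommand{\bphi}{\bar{\phi}}

\begin{document}
\title{\bf On Learning with Side Information under Arbitrary Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of side information in every finite partial feedback game, and show that an offline optimization oracle suffices to attain it. Let $R^*(m)$ be the minimax regret of the game over $m$ rounds without side information. With i.i.d.\ contexts, access to unlabeled contexts, adaptively chosen outcomes, $A$ actions and $N$ policies, the minimax regret is $J\,R^*(T/J)$ with $J=\log_A N$, up to a factor polynomial in $A$ and logarithmic in $T$. One algorithm achieves this in all games with polynomially many oracle calls. In particular, every locally observable game has oracle-efficient regret $O(\sqrt{T\log N}\,\log T)$. The main tool is an oracle-efficient forecaster with a local-norm guarantee like that of exponential weights. The upper bounds extend to smoothed adversarial contexts. For structured games satisfying an observability condition, we replace the number of actions by the dimension of the loss. This gives $T^{1/2}\log T$ regret for multilabel classification and ranking with partial feedback, with no model for the labels.
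\end{abstract}

\section{Introduction}
Think of a news site with a few slots to fill for each visitor. The site sees a profile and displays an ordered list of stories. It then learns something about the visitor's reaction: which stories were opened, or only whether any was, or which of two interleaved lists was preferred. What the site cares about, such as the number of interesting stories it failed to show, is often not observed at all. Each choice of loss and feedback gives a different game, and the games differ in how much exploration they require.

Gentile and Orabona \cite{go} obtained $T^{1/2}\log T$ regret for two multilabel games of this kind. They assumed a generalized linear model for each label and, for ranking, conditional independence of the labels. They noted that the theory of partial monitoring with side information did not reach structured action spaces, and proposed correlated labels, other losses and structured outputs as the next steps.

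Behind these proposals lies a general question. Suppose that a game can be learned at some rate \emph{without} side information, and that we can solve the \emph{offline} supervised problem for a class of policies. Can we then compete with that class online, efficiently, at the same rate, and with no model for the outcomes? We show that the answer is yes for every finite game, provided the contexts are i.i.d.\ or smoothed and unlabeled contexts are available.

\subsection{Related work}
Without side information, a finite partial monitoring game with deterministic signals has minimax regret of order $0$, $T^{1/2}$, $T^{2/3}$ or $T$. The nontrivial games with rate $T^{1/2}$ are the \emph{locally observable} ones \cite{bfprs,ls19}. Exploration by optimisation \cite{ls20,lg21,frss} attains these rates by combining exponential weights with a minimax problem solved in each round. Lattimore \cite{l22} showed that the information ratio determines the regret exponent of every game with finitely many actions. These methods can be run over a class of policies, but they then keep one weight per policy. Partial monitoring with side information was studied under a model for the outcomes in \cite{bs12,klk}. An unpublished manuscript by A.~Malek and coauthors, which we cite from memory, gives an oracle-efficient $T^{2/3}$ bound for contextual partial monitoring and ties the $T^{1/2}$ rate to observability of all pairs of actions. In our model, where the learner may play actions that no policy recommends, local observability is enough.

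An offline oracle does not suffice when both contexts and losses are arbitrary \cite{hk16}. For bandit feedback with i.i.d.\ contexts and i.i.d.\ losses, it yields the optimal rate \cite{monster}. With adversarial losses and access to unlabeled contexts, the oracle-efficient rate went from $T^{3/4}$ \cite{rs16} to $T^{2/3}$ \cite{slks,bhss}. Recently Banihashem and Hajiaghayi \cite{bh26} reached $T^{1/2}$ up to logarithms. Theirs is the result closest to ours, and it concerns the multi-armed bandit game. For classification with full information, $T^{1/2}$ rates are known with smoothed contexts \cite{hhsy,bdgr}, and now even without unlabeled data \cite{buz,vbrs}. We know of no earlier oracle-efficient $T^{1/2}$ bound for general locally observable games.

We borrow several ideas. We use perturbed leaders and their potentials \cite{kv05,alst}; see \cite{wei} for a recent use in linear bandits. The perturbation is placed on unlabeled contexts \cite{rs16}, and their number is Poisson \cite{hhsy}. Log-determinant barriers appear in \cite{fgmz}, and the information bound in Lemma~\ref{l:large} is in the spirit of \cite{rz16}. The program in Figure~\ref{f:learner} is a quadratic version of exploration by optimisation. The new ingredients are the optimization of the perturbation's shape at every context, the observable learning rate that comes out of it, and a non-asymptotic bound on the value of that program in terms of the minimax regret at a single horizon.

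\subsection{Our results}
Our main result is Theorem~\ref{t:main}. For every finite game with $A$ actions, the minimax regret against $N$ policies on i.i.d.\ contexts lies between
\[
\tfrac12\,J\,R^*(\lfloor T/J\rfloor)
\qquad\mbox{and}\qquad
O\bigl(A^3\sqrt{\ln A}\,\ln (2T)\bigr)\,J\,R^*(\lfloor T/J\rfloor),
\]
where $J=\lfloor\log_A N\rfloor$. The upper bound is attained by an oracle-efficient algorithm, and its constant is the same for all games. Thus, up to the stated factor, an arbitrary policy class reached only through an oracle is no harder than $J$ independent copies of the game.

The theorem rests on a full information forecaster (Theorem~\ref{t:fore}) whose regret is controlled by the variance of the losses under its own predictions. This is the property of exponential weights on which partial feedback analyses rely. The forecaster works with any $d$-dimensional representation of the actions, which lets us treat exponentially large action sets (Theorem~\ref{t:struct}). In particular, we cover both losses of \cite{go} with adversarial, arbitrarily correlated labels.

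These are results on what is possible in polynomial time. The polynomial has high degree and the dependence on $A$ is not optimized. For the multi-armed bandit game itself we claim no improvement on \cite{bh26}.

\subsection{Structure of the paper}
Section~\ref{s:model} defines the model. Section~\ref{s:alg} gives the algorithm and the main bounds. Section~\ref{s:rank} treats structured actions, including multilabel classification and ranking. The theorems are proved in Section~\ref{s:tech}, and Section~\ref{s:concl} lists open questions.

\section{Model and preliminaries}\label{s:model}
A \emph{game} has a set $\cA$ of $A\ge2$ actions, a finite set of outcomes, a finite set of signals, a real-valued loss $\ell(a,z)$, and a signal distribution $P_{a,z}$ for each action $a$ and outcome $z$. The learner knows all of these. We extend $\ell$ and $P$ linearly to distributions over actions and outcomes.

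For a distribution $\mu$ over outcomes, let $\gap_\mu(a)=\ell(a,\mu)-\min_b\ell(b,\mu)$. We measure the difficulty of the game in its simplest version, with no contexts and with outcomes drawn i.i.d.\ from an unknown $\mu$:
\[
R^*(m)=\inf_{\rm learners}\ \sup_\mu\ \E\sum_{t=1}^m\gap_\mu(a_t).
\]

In the game with side information there is a class $\Pi$ of at most $N$ policies $\pi:\mathcal X\to\cA$, and a distribution $\cD$ on $\mathcal X$ from which the learner can sample. Round $t$ goes as follows.
\begin{enumerate}
\item Knowing the past, an adversary picks a distribution $\cD_t$ with density at most $1/\sigma$ with respect to $\cD$. A context $x_t\sim\cD_t$ is revealed.
\item Knowing the past and $x_t$, the adversary picks a hidden outcome $z_t$.
\item The learner draws an action $a_t$, suffers $\ell(a_t,z_t)$, and sees only a signal $o_t\sim P_{a_t,z_t}$.
\end{enumerate}
Here $\sigma\in(0,1]$, and $\sigma=1$ means that the contexts are i.i.d. The regret is
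\[
R_T=\E\Bigl[\,\sum_{t=1}^T\ell(a_t,z_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell(\pi(x_t),z_t)\Bigr].
\]

Actions are represented by a map $\phi:\cA\to\reals^d$ with $\|\phi(a)\|\le1$. For a distribution $q$ on $\cA$, we write $\phi(q)$ and $\Sigma(q)$ for the mean and covariance of $\phi$ under $q$. For a finite multiset $L$ of pairs $(x,g)\in\mathcal X\times\reals^d$, put
\[
L(\pi)=\sum_{(x,g)\in L}\ip{g}{\phi(\pi(x))}.
\]
We write $+$ for the union of multisets. The learner reaches $\Pi$ only through an \emph{oracle} that returns a minimizer $\ERM(L)$ of $L(\pi)$. Ties are broken by an arbitrary measurable function of the multiset. When $\phi(a)$ is the basis vector $e_a\in\reals^A$, this is the usual cost-sensitive classification oracle.

We set $\Lambda=1+\ln N$ and assume that $T$, $\Lambda$ and $\sigma$ are known. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sym(H)=(H+H^\top)/2$. The letter $\gamma$ always denotes a standard Gaussian vector in $\reals^d$. Constants in $O(\cdot)$ are universal unless we say otherwise. Running times count real arithmetic operations, samples, oracle calls and policy evaluations.

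\section{Algorithm and regret bounds}\label{s:alg}
The algorithm has two layers. A \emph{forecaster} handles the policies and knows nothing about the feedback. A \emph{learner} handles the feedback and never calls the oracle.

Let $\bn$ be the least power of two with $\bn\ge T$. Let $\cN=\{1,2,4,\ldots,\bn\}$ and $\beta=1/(2\bn)$, and let $\cK$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[\beta,1]$. A \emph{field} $B$ measurably assigns a matrix $B_n(x)\in\cK$ to each $n\in\cN$ and $x\in\mathcal X$. A \emph{noise sample} $\xi$ contains, independently for each $n\in\cN$, a Poisson$(n)$ number of independent triples $(n,x,\gamma)$, with $x\sim\cD$ and $\gamma$ independent. We write $B\xi$ for the multiset of the pairs $(x,B_n(x)\gamma)$.

Given past data $L$, the forecaster follows the perturbed leader $\ERM(L+B\xi)$, where $B$ approximately maximizes
\begin{equation}\label{e:F}
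F_L(B)=\E\min_{\pi\in\Pi}(L+B\xi)(\pi)+\sum_{n\in\cN}\E_{x\sim\cD}\Bigl[\ln\det B_n(x)-\tfrac12\|B_n(x)\|_F^2\Bigr].
\end{equation}
The first term is the price of the noise, and the log-determinant is a reward for it. At the maximum, the ellipsoid $\{B_n(x)u:\|u\|\le1\}$ has two properties. It is small enough that the price of adding one of its vectors at $x$ is of order $d/n$. It is also large in every direction in which the leader's action has small variance, because the leader carries at most $\ln N$ nats of information about the noise. The second property holds only on average over $x$. The forecaster therefore measures how well it holds at $x_t$ and reports a number $\zeta_t$, which acts as the learning rate for that round. The details are in Figure~\ref{f:fore}.

\begin{figure}[t]
\begin{center}\small
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Parameters:} $T$, $\Lambda$, number of iterations $M$.\\
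{\bf Initialization:} $L_1=\emptyset$.\\
{\bf For} $t=1,\ldots,T$:
\begin{enumerate}
\item Get context $x_t$.
\item Let $B^{(1)}\equiv I$. For $i=1,\ldots,M$, draw $\xi_i$ and $\gamma_i$, store the multiset $B^{(i)}\xi_i$, and define the next field by
\[
B^{(i+1)}_n(x)={\rm Proj}_{\cK}\Bigl(H+\frac{H^{-1}-H+n\,\sym\bigl(\phi(\pi(x))\gamma_i^\top\bigr)}{i+1}\Bigr),
\]
where $H=B^{(i)}_n(x)$, $\pi=\ERM(L_t+B^{(i)}\xi_i+(x,H\gamma_i))$, and the projection clips eigenvalues. Put $\hB=B^{(M+1)}$.
\item Let $q_t$ be the empirical distribution of $\ERM(L_t+\hB\xi)(x_t)$ over $M$ fresh noise samples $\xi$.
\item Let $\zeta_t$ be the first of $\Lambda,2\Lambda,4\Lambda,\ldots$ such that
\[
8\,\hB_n(x_t)^{-2}\preceq\zeta_t^2I+\zeta_t\,n\,\Sigma(q_t)\qquad\mbox{for all }n\in\cN.
\]
\item Output $(q_t,\zeta_t)$, get $g_t\in\reals^d$, and set $L_{t+1}=L_t+(x_t,g_t)$.
\end{enumerate}
\end{minipage}}
\end{center}
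\caption{\label{f:fore}The forecaster.}
\end{figure}

\begin{theorem}\label{t:fore}
Run the forecaster with $M=\lceil C\,d\,T^{11}/\sigma\rceil$, where $C$ is a large enough universal constant. Suppose that each $g_t$, which may depend on everything up to and including $(q_t,\zeta_t)$, satisfies $\|g_t\|\le1/\zeta_t$. Then
\begin{enumerate}
\item[i.] $\zeta_t\ge\Lambda$ and $\E\,\zeta_t=O(\Lambda/\sigma)$ for every $t$;
\item[ii.] we have
\[
\E\Bigl[\sum_{t=1}^T\ip{g_t}{\phi(q_t)}-\min_{\pi\in\Pi}L_{T+1}(\pi)\Bigr]
\le O\bigl(d\ln^2(2T)\bigr)+4d\,\E\sum_{t=1}^T\zeta_t\,g_t^\top\Sigma(q_t)\,g_t .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Fields are never tabulated. To evaluate $B^{(i)}_n$ at a context, we replay the recursion of Step~2 on the stored multisets, which takes at most $M$ oracle calls. A round uses $2M$ noise samples, each of expected size at most $4T$. Hence it makes $O(M^2T)$ oracle calls in expectation, and its expected running time is polynomial in $d$, $T$ and $1/\sigma$.
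\end{remark}

The learner is in Figure~\ref{f:learner}. It chooses an action distribution and a loss estimator together, so that the regret in the game is covered by the regret of the forecaster. In the variables $p_b$ and $p_b\,g(b,o)$, Step~2 is a convex program of size polynomial in the size of the game. Solving it to additive accuracy $R/m$ changes only the constant in the next theorem.

\begin{figure}[t]
\begin{center}\small
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Parameter:} $\eta>0$.\\
{\bf Initialization:} start the forecaster with $d=A$ and $\phi(a)=e_a$.\\
{\bf For} $t=1,\ldots,T$:
\begin{enumerate}
\item Pass $x_t$ to the forecaster and get $(q,\zeta)=(q_t,\zeta_t)$.
\item Choose a distribution $p$ on $\cA$, and vectors $g(b,o)\in\reals^A$ of norm at most $1/\zeta$, minimizing the maximum over $(a,z)$ of
\[
\ell(p,z)-\ell(a,z)-\frac1\eta\,\E\Bigl[\ip{g}{q}-g_a-\zeta g_a^2-4A\zeta\sum_{c\in\cA}q_c\,g_c^2\Bigr],
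\]
where $g=g(b,o)$ with $b\sim p$ and $o\sim P_{b,z}$.
\item Play $a_t\sim p$, observe $o_t$, and pass $g_t=g(a_t,o_t)$ to the forecaster.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{\label{f:learner}The learner for an arbitrary finite game.}
\end{figure}

If $R^*(m)=0$, some action is optimal for every outcome, and playing it gives $R_T\le0$. We exclude this case from now on.

\begin{theorem}\label{t:main}
Consider any finite game with $A$ actions.
\begin{enumerate}
\item[i.] Let $m\ge1$ and $R\ge R^*(m)$. For every $\Pi$, $\cD$ and adversary, the learner in Figure~\ref{f:learner} with $\eta=\frac{\ln(2T)}{A^2R}\sqrt{\frac{\sigma m}{T\Lambda}}$ satisfies
\[
R_T=O\left(R\left(\frac{A^2\,T}{m}+A^3\ln(2T)\sqrt{\frac{T\Lambda}{\sigma m}}\right)\right).
\]
\item[ii.] Let $\sigma=1$, $A\le N\le A^T$, $J=\lfloor\log_AN\rfloor$ and $m=\lfloor T/J\rfloor$. With $R=R^*(m)$, the learner satisfies
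\[
R_T=O\bigl(A^3\sqrt{\ln A}\,\ln(2T)\,J\,R^*(m)\bigr).
\]
Conversely, there are $\cD$ and $\Pi$, with $|\Pi|\le N$, on which every learner, efficient or not, has $R_T\ge\frac12J\,R^*(m)$ for some i.i.d.\ sequence $(x_t,z_t)$.
\end{enumerate}
\end{theorem}

Taking $m=\lceil\sigma T/\Lambda\rceil$ in part i gives the following.

\begin{corollary}\label{c:rates}
Suppose that $R^*(m)\le\rho\,m^\alpha$ for all $m$, where $\alpha\in[0,1]$, and that $T\ge\Lambda/\sigma$. Then
\[
R_T=O\bigl(\rho\,A^3\,T^\alpha(\Lambda/\sigma)^{1-\alpha}\ln(2T)\bigr).
\]
\end{corollary}

Every locally observable game has $R^*(m)\le\rho\sqrt m$ for a constant $\rho$ depending on the game \cite{ls19}. All such games therefore keep the rate $T^{1/2}$, up to a logarithm, when side information is added.

\section{On structured actions and ranking}\label{s:rank}
In multilabel problems an action is an ordered list $\hY$ of at most $S$ distinct labels out of $K$. The outcome is the set $Y$ of relevant labels, and the signal is $Y\cap\hY$. Theorem~\ref{t:main} applies to every loss on such pairs, including the F-measure, the 0/1 loss and average precision. But the number of actions can be as large as about $K^S$, so the bound is polynomial only for constant $S$. We now remove the number of actions under two conditions.
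\begin{enumerate}
\item[(L)] There are vectors $u(z)\in\reals^d$ with $\ell(a,z)-\ell(b,z)=\ip{\phi(a)-\phi(b)}{u(z)}$ for all $a,b,z$.
\item[(O)] For every pair of actions $a,b$ there are a distribution $p_{ab}$ on $\cA$ and a function $f_{ab}$ with values in $[-W,W]$ such that, for all $z$,
\[
\ell(p_{ab},z)\le\frac{\ell(a,z)+\ell(b,z)}2,\qquad
\E_{c\sim p_{ab},\,o\sim P_{c,z}}f_{ab}(c,o)=\ell(a,z)-\ell(b,z).
\]
\end{enumerate}
Condition (O) says that any two actions can be compared at no more cost than tossing a coin between them.

We also fix a distribution $q_0$ on $\cA$ with $\Sigma(q_0)\succeq I/d^2$. This loses no generality. Restrict to the affine hull of $\phi(\cA)$, and let $d$ be its dimension. By the Kiefer--Wolfowitz theorem \cite{kw60}, a maximizer $q_0$ of $\det\Sigma(q_0)$ satisfies $\|\Sigma(q_0)^{-1/2}(\phi(a)-\phi(q_0))\|^2\le d$ for all $a$. So an affine change of coordinates gives $\|\phi\|\le1$ and $\Sigma(q_0)=I/d$. The change depends only on the game, and the original oracle still serves.

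In round $t$ the learner gets $(q_t,\zeta_t)$ from the forecaster and sets $\tau_t=d^2\eta W\zeta_t$. If $\tau_t>1/2$, it plays any action and returns $g_t=0$. Otherwise it draws $a,b$ independently from $p_t=(1-\tau_t)q_t+\tau_tq_0$, plays $a_t\sim p_{ab}$, and returns
\[
g_t=\frac\eta2\,f_{ab}(a_t,o_t)\,\Sigma(p_t)^{-1}\bigl(\phi(a)-\phi(b)\bigr).
\]
This is a pairwise form of the usual linear bandit estimator \cite{bck}.

\begin{theorem}\label{t:struct}
Assume {\rm(L)} and {\rm(O)}, and let $\eta=\frac{\ln(2T)}{W}\sqrt{\frac{\sigma}{d\,T\Lambda}}$. The expected number of oracle calls is polynomial in $d$, $T$ and $1/\sigma$, and for every $\pi\in\Pi$,
\[
\E\sum_{t=1}^T\bigl(\ell(a_t,z_t)-\ell(\pi(x_t),z_t)\bigr)=O\Bigl(W\,d^{3/2}\sqrt{T\Lambda/\sigma}\,\ln(2T)\Bigr).
\]
\end{theorem}

Suppose that $\ell(a,z)$ is the sum of a term depending only on $z$ and a term in $[-W/2,W/2]$ that can be computed from $a$ and its signal. Then (O) holds: for $a\ne b$, play $a$ or $b$ with equal probability and multiply the observed term by $2$ or $-2$, respectively. Both losses of \cite{go} have this form. Let $y_i$ be the indicator of $i\in Y$.

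The cost-sensitive loss has a weight $\alpha\in[0,1]$ and costs $c_i\in[0,1]$ determined by $|\hY|$ and the position of $i$ in $\hY$. It equals
\[
\alpha|Y\setminus\hY|+(1-\alpha)\sum_{i\in\hY\setminus Y}c_i
=\alpha|Y|+\sum_{i\in\hY}\bigl((1-\alpha)c_i(1-y_i)-\alpha y_i\bigr).
\]
The last sum is observed and is linear in $(1,y)$. So $d\le K+1$ and $W=2S$, and the regret is $O(SK^{3/2}\sqrt{T\Lambda/\sigma}\,\ln(2T))$.

For the ranking loss, write $i\prec j$ if both labels are in $\hY$ and $i$ comes first. The loss is
\[
\sum_{i\prec j}(1-y_i)y_j+S|Y\setminus\hY|=S|Y|+\sum_{i\prec j}(1-y_i)y_j-S\sum_{i\in\hY}y_i .
\]
The last two sums are observed and are linear in the indicators of $i\prec j$ and $i\in\hY$. So $d\le K^2$ and $W=2S^2$, and the regret is $O(S^2K^3\sqrt{T\Lambda/\sigma}\,\ln(2T))$.

\begin{remark}
Neither bound needs a generalized linear model or independence of the labels. The algorithm of \cite{go}, for its part, allows arbitrary contexts, needs no oracle and is far cheaper to run. The two sets of assumptions are thus incomparable.
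\end{remark}

\begin{remark}
Condition {\rm(O)} also covers preference feedback. Let an action be a pair of lists, let its loss be the average of their losses, and let the signal be a bounded unbiased estimate of the difference of their losses. To compare $(a,a')$ with $(b,b')$, play $(a,b)$ or $(a',b')$ with equal probability and return the signal.
\end{remark}

\section{Technical details}\label{s:tech}
Lemmas~\ref{l:grad}--\ref{l:approx} concern the forecaster and Lemmas~\ref{l:two}--\ref{l:value} concern the game. The theorems are proved at the end of the section.

A noise sample $\xi$ is a Poisson process on triples $\omega=(n,x,\gamma)$ with the finite intensity $\lambda=\sum_{n\in\cN}n\,\delta_n\otimes\cD\otimes N(0,I)$. We use two standard identities, the Mecke formula and the generating functional \cite{lp17}:
\begin{equation}\label{e:poisson}
\E\sum_{\omega\in\xi}f(\omega,\xi)=\int\E f(\omega,\xi+\omega)\,\lambda(d\omega),
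\qquad
\E\prod_{\omega\in\xi}r(\omega)=e^{\int(r-1)\,d\lambda}.
\end{equation}
The first holds for nonnegative or integrable $f$, and the second for bounded $r\ge0$.

Fields form a closed bounded convex set in the Hilbert space with norm $\|B\|_*^2=\sum_n\E_{x\sim\cD}\|B_n(x)\|_F^2$. Given $L$ and a field $B$, define
\[
\psi_x(g)=\E\min_\pi\,(L+B\xi+(x,g))(\pi),\qquad
\bphi_x(g)=\E\,\phi\bigl(\ERM(L+B\xi+(x,g))(x)\bigr),
\]
where the pair $(x,g)$ is omitted if $g=0$. The function $\psi_x$ is concave and $1$-Lipschitz, and $\bphi_x(g)$ is a supergradient of $\psi_x$ at $g$.

\begin{lemma}\label{l:grad}
The function $F_L$ is $1$-strongly concave and has a maximizer, unique up to null sets. Its directional derivatives are given by the gradient
\begin{equation}\label{e:grad}
\nabla F_L(B)_n(x)=H^{-1}-H+n\,\sym\,\E\bigl[\bphi_x(H\gamma)\gamma^\top\bigr],\qquad H=B_n(x).
\end{equation}
\end{lemma}
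\begin{proof}
The first term of (\ref{e:F}) is an expected minimum of affine functions of $B$, and $\ln\det$ is concave on $\cK$. So $F_L+\frac12\|\cdot\|_*^2$ is concave. Since $F_L$ is also Lipschitz, it has a unique maximizer.

Condition on the coordinates $(n,x)$ of the points of $\xi$. If two policies have different values of $\phi(\pi(x))$ at one of these points, the difference of their objectives is a nondegenerate Gaussian. Hence, almost surely, all minimizers have the same value of $\phi(\pi(x))$ at each point of $\xi$. Let $\pi_\xi=\ERM(L+B\xi)$. By dominated convergence and the Mecke formula, the derivative of the first term of (\ref{e:F}) in a bounded direction $U$ is
\[
\E\sum_{(n,x,\gamma)\in\xi}\ip{U_n(x)\gamma}{\phi(\pi_\xi(x))}
=\sum_{n}n\,\E_{x,\gamma}\ip{U_n(x)\gamma}{\bphi_x(B_n(x)\gamma)}.
\]
The remaining terms contribute $H^{-1}-H$.
\end{proof}

From now on $B$ is the maximizer of $F_L$, the functions $\psi_x$ and $\bphi_x$ refer to it, and $\Psi(L)=F_L(B)$. Let $Q$ be the law of $\pi_\xi=\ERM(L+B\xi)$. Under $Q$, the vector $\phi(\pi(x))$ has mean $\bphi_x(0)$, and we call its covariance $\Sigma_x$. The next three lemmas hold for $\cD$-almost every $x$ and all $n\in\cN$.

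\begin{lemma}\label{l:foc}
For every unit vector $u$, with $b=B_n(x)u$,
\begin{equation}\label{e:foc}
-n\,\E\bigl[\ip{\gamma}{u}\,\ip{b}{\bphi_x(B_n(x)\gamma)}\bigr]=1-\|b\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
For invertible matrices $H$, not necessarily symmetric, let
\[
f(H)=\ln|\det H|-\tfrac12\|H\|_F^2+n\,\E\,\psi_x(H\gamma).
\]
The gradient of $\psi_x$ exists and equals $\bphi_x$ almost everywhere, and $H\gamma$ has a density. So $f$ is differentiable, and its gradient at $B_n(x)$ along symmetric matrices is (\ref{e:grad}).

Compare $B$ with fields that equal a fixed $H\in\cK$ on a measurable set of pairs $(n,x)$ and agree with $B$ elsewhere. Optimality gives $\ip{\nabla F_L(B)_n(x)}{H-B_n(x)}\le0$ for almost every $x$, simultaneously for all $H$ in a countable dense subset of $\cK$, and hence for all $H\in\cK$. Since $f$ is strictly concave on $\cK$, the matrix $B_n(x)$ is its unique maximizer there.

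We show that the constraint $H\in\cK$ is not binding. The function $f$ tends to $-\infty$ at singular matrices and at infinity, so it has a global maximizer $H$. It is invariant under right multiplication by orthogonal matrices, so we may take $H$ positive definite. Differentiating $f(H(I+\epsilon uu^\top))$ at $\epsilon=0$ gives (\ref{e:foc}) with $H$ in place of $B_n(x)$ and $b=Hu$. The map $\epsilon\mapsto\E\,\psi_x(H(I+\epsilon uu^\top)\gamma)$ is concave and symmetric about $-1$, so the left side of (\ref{e:foc}) is nonnegative. It is also at most $n\|b\|$. Thus $0\le1-\|b\|^2\le n\|b\|$, which gives $1/(n+1)\le\|Hu\|\le1$ for all unit $u$. Therefore $H\in\cK$, and $H=B_n(x)$.
\end{proof}

The first consequence of (\ref{e:foc}) is that vectors well inside the ellipsoid can be added at a small price.

\begin{lemma}\label{l:stable}
If $\|B_n(x)^{-1}g\|\le3/4$, then
\[
\Psi(L+(x,g))\ge\Psi(L)+\ip{g}{\bphi_x(0)}-2d/n .
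\]
\end{lemma}
\begin{proof}
Let $h(g)=\psi_x(0)+\ip{g}{\bphi_x(0)}-\psi_x(g)$. This function is convex and nonnegative, and $h(0)=0$. Keeping the field $B$ after adding the pair $(x,g)$ shows that
\[
\Psi(L+(x,g))\ge\Psi(L)+\ip{g}{\bphi_x(0)}-h(g).
\]
The supergradient inequality at $g$ gives $h(g)\le\ip{g}{\bphi_x(0)-\bphi_x(g)}$. Write $H=B_n(x)$. Summing (\ref{e:foc}) over an orthonormal basis, we get
\[
\E\,h(H\gamma)\le-\E\ip{H\gamma}{\bphi_x(H\gamma)}\le d/n .
\]
For a unit vector $u$, the event $\ip{\gamma}{u}>0$ has probability $1/2$, and the mean of $\gamma$ given this event is $\sqrt{2/\pi}\,u$. Jensen's inequality and $h\ge0$ give $h(\sqrt{2/\pi}\,Hu)\le2d/n$. Since $\sqrt{2/\pi}>3/4$, convexity finishes the proof.
\end{proof}

The second consequence is that the ellipsoids are large. This is the only place in the analysis of the forecaster where the size of $\Pi$ is used.

\begin{lemma}\label{l:large}
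There is a function $Z\ge1$ with $\E_{x\sim\cD}Z(x)\le8\Lambda$ such that
\[
B_n(x)^{-2}\preceq Z(x)^2I+Z(x)\,n\,\Sigma_x .
\]
\end{lemma}
\begin{proof}
Let $Q_\omega$ be the law of $\pi_{\xi+\omega}$, and set
\[
y(x)=\sum_{n\in\cN}n\,\E_\gamma\,{\rm KL}(Q_{(n,x,\gamma)}\,\|\,Q).
\]
We first show that $\E\,y(x)\le\ln N$. By the Mecke formula, $Q(\pi)=0$ implies $Q_\omega(\pi)=0$ for $\lambda$-almost every $\omega$. For $Q(\pi)>0$, put
\[
r_\pi(\omega)=\frac{Q_\omega(\pi)}{Q(\pi)},\qquad
X_\pi=e^{-\int(r_\pi-1)\,d\lambda}\prod_{\omega\in\xi}r_\pi(\omega).
\]
By (\ref{e:poisson}), $\E X_\pi=1$. Hence $\E\ln X_{\pi_\xi}\le\ln\E\sum_\pi X_\pi\le\ln N$. On the other hand, the Mecke formula gives
\[
\E\ln X_{\pi_\xi}=\int\sum_\pi\Bigl(Q_\omega(\pi)\ln r_\pi(\omega)-Q(\pi)\bigl(r_\pi(\omega)-1\bigr)\Bigr)\lambda(d\omega)=\E\,y(x).
\]

Now let $\theta=4(1+y(x))$ and $Z(x)=2\theta$. Fix a unit vector $u$ and put $b=B_n(x)u$. Since $b^\top B_n(x)^{-2}b=1$, it suffices to prove that $2\theta\|b\|\ge1$ or $2\theta n\,b^\top\Sigma_xb\ge1$.

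Suppose that $2\theta\|b\|<1$. Let $v(\pi)=\ip{b}{\phi(\pi(x))-\bphi_x(0)}$, so that $|\theta v|\le1$. We use the inequality $\E_Pf\le{\rm KL}(P\|P')+\ln\E_{P'}e^f$ with $f=-\theta\ip{\gamma}{u}v(\pi)$. Under $P$, we draw $\gamma$ and then $\pi\sim Q_{(n,x,\gamma)}$. Under $P'$, we draw $\gamma$ and $\pi\sim Q$ independently. By (\ref{e:foc}), and since $e^{s/2}\le1+s$ on $[0,1]$,
\[
\frac{\theta(1-\|b\|^2)}n\le\frac{y(x)}n+\ln\E_Q\,e^{\theta^2v^2/2}\le\frac{y(x)}n+\theta^2\,b^\top\Sigma_xb .
\]
Here $\|b\|^2\le1/64$ and $y(x)/\theta\le1/4$. Therefore $\theta n\,b^\top\Sigma_xb\ge1/2$.
\end{proof}

Next we check that Steps 2 and 3 of Figure~\ref{f:fore} approximate these ideal quantities.

\begin{lemma}\label{l:approx}
Take $L=L_t$. With probability at least $1-1/T$, we have $\|\hB_n(x_t)-B_n(x_t)\|\le\beta/2$ for all $n\in\cN$, and
\[
\|\phi(q_t)-\bphi_{x_t}(0)\|\le1/\bn,\qquad\|\Sigma(q_t)-\Sigma_{x_t}\|\le1/\bn .
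\]
\end{lemma}
\begin{proof}
Condition on the past. By Lemma~\ref{l:grad}, Step~2 is projected stochastic gradient ascent on $F_L$. Its gradient estimates are unbiased, with mean square norm at most $V=9|\cN|d\bn^2$. Strong concavity and optimality of $B$ give $\ip{\nabla F_L(B')}{B'-B}\le-\|B'-B\|_*^2$ for every field $B'$. So $\epsilon_i=\E\|B^{(i)}-B\|_*^2$ satisfies the usual recursion
\[
\epsilon_{i+1}\le\Bigl(1-\frac2{i+1}\Bigr)\epsilon_i+\frac V{(i+1)^2}.
\]
By induction $\epsilon_i\le V/i$ for $i\ge2$, so $\E\|\hB-B\|_*^2\le V/M$. By Markov's inequality and the density bound, the first claim fails with probability at most $4V/(\sigma\beta^2M)$.

Let $H,H'\in\cK$ and $U=H^{-1}H'$. The two KL divergences between the laws of $H\gamma$ and $H'\gamma$ add up to
\[
\tfrac12\|U-U^{-\top}\|_F^2\le\tfrac12\bigl(\|U-I\|_F+\|U^{-1}-I\|_F\bigr)^2\le2\|H-H'\|_F^2/\beta^2 .
\]
By Pinsker's inequality, these laws are within total variation distance $\|H-H'\|_F/\beta$. Now condition on $\hB$ and couple the noise point by point. The laws of the multisets $\hB\xi$ and $B\xi$, and hence of the two leaders, are within distance
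\[
\sum_nn\,\E_{x\sim\cD}\|\hB_n(x)-B_n(x)\|_F/\beta\le4\bn^2\|\hB-B\|_* .
\]
Averaging $M$ samples adds an expected error of at most $M^{-1/2}$ to the first and second moments of $\phi$. So each of the last two errors in the statement has expectation $O(\bn^2\sqrt{V/M})$, and exceeds $1/\bn$ with probability $O(\bn^3\sqrt{V/M})$. Since $V=O(dT^3)$, the total failure probability is at most $1/T$ when $C$ is large enough.
\end{proof}

We turn to the game. Fix $m$ and $R\ge R^*(m)$, and put
\[
G=8R/m,\qquad\Gamma=128A^4RG .
\]
For nonnegative vectors $P,P'$ indexed by signals, let
\[
\chi(P,P')=\sum_o\frac{(P(o)-P'(o))^2}{P(o)+P'(o)},
\]
with $0/0=0$. Comparing term by term,
\begin{equation}\label{e:hell}
\tfrac12\,\chi(P,P')\le\sum_o\Bigl(\sqrt{P(o)}-\sqrt{P'(o)}\Bigr)^2\le\chi(P,P').
\end{equation}
The next lemma is the usual two-point lower bound, read backwards: if no action suits two outcome distributions at once, some action must tell them apart cheaply.

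\begin{lemma}\label{l:two}
Suppose that $c(a)=\gap_\mu(a)+\gap_{\mu'}(a)\ge G$ for all actions $a$. Then some action $b$ has $c(b)\le16R\,\chi(P_{b,\mu},P_{b,\mu'})$.
\end{lemma}
\begin{proof}
Suppose not. By (\ref{e:hell}), every action $a$ then has
\[
\rho_a:=\sum_o\sqrt{P_{a,\mu}(o)P_{a,\mu'}(o)}\ge1-\frac{c(a)}{32R}.
\]
Fix a deterministic learner for the game without contexts. Let $\tau$ be the first round in which $\sum_{t\le\tau}c(a_t)\ge8R$, so that $\tau\le m$. The signals $h=(o_1,\ldots,o_{\tau-1})$ determine $a_1,\ldots,a_\tau$. Let $P$ and $P'$ be the laws of $h$ under $\mu$ and $\mu'$. On every path, $\prod_{t<\tau}\rho_{a_t}\ge3/4$. The sum $\sum_h\sqrt{P(h)P'(h)}$ is the expectation of this product when the signal of action $a$ is drawn from $\sqrt{P_{a,\mu}P_{a,\mu'}}/\rho_a$, so it too is at least $3/4$. By Cauchy--Schwarz,
\[
\sum_h\min\{P(h),P'(h)\}\ge\tfrac12\Bigl(\sum_h\sqrt{P(h)P'(h)}\Bigr)^2\ge\frac9{32}.
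\]
G|aps are nonnegative, so the regrets under $\mu$ and $\mu'$ add up to at least $8R\cdot9/32=9R/4$. By averaging, the same holds for randomized learners. Hence $R^*(m)\ge9R/8$, a contradiction.
\end{proof}

Now let $\nu$ be any joint distribution of an action $a^*$ and an outcome $z$. Let $\mu$ be the law of $z$, let $w_a$ be the probability that $a^*=a$, and let $\mu_a$ be the law of $z$ given $a^*=a$. Let $\bar a$ be an optimal action for $\mu$, and put $\Delta=\ell(\bar a,\mu)-\E_\nu\,\ell(a^*,z)$.

\begin{lemma}\label{l:ratio}
If $\Delta\ge A^2G$, there are actions $a$ and $b$ such that
\[
w_a\,\chi(P_{b,\mu_a},P_{b,\mu})\ge\Delta\,\bigl(\Delta+\gap_\mu(b)\bigr)/\Gamma .
\]
\end{lemma}
\begin{proof}
We have $\Delta\le\sum_aw_a\,\gap_{\mu_a}(\bar a)$. So we can choose $a$ such that $w=w_a$ and $\delta=\gap_{\mu_a}(\bar a)$ satisfy
\begin{equation}\label{e:wd}
w\delta\ge\Delta/A\ge AG .
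\end{equation}
Since $\mu\ge w\mu_a$, the vector $\mu^\theta=\mu+\theta(\mu_a-\mu)$ is a distribution for all $\theta\in[-w,1]$. Write $\gap^\theta$ for $\gap_{\mu^\theta}$, and let $k(\theta)=\gap^\theta(\bar a)$.

The function $k$ is a nonnegative maximum of $A$ affine functions, with $k(0)=0$ and $k(1)=\delta$. Its left derivative at $0$ is at most $0$. Hence $\delta\le\sum_\theta\kappa_\theta(1-\theta)$, where the sum runs over the breakpoints in $[0,1)$ and $\kappa_\theta$ is the jump in slope at $\theta$. There are fewer than $A$ breakpoints. Fix one, $\theta$, with $\kappa_\theta(1-\theta)\ge\delta/A$, and define
\[
v=\max\{\theta,w\},\qquad\epsilon=AG(1-\theta)/\delta .
\]
By (\ref{e:wd}), $\epsilon\le v(1-\theta)$, so $\theta\pm\epsilon\in[-w,1]$. Also $\kappa_\theta\,\epsilon\ge G$.

For any action $b$, the function $f(s)=\gap^s(b)-k(s)=\ell(b,\mu^s)-\ell(\bar a,\mu^s)$ is affine. Therefore
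\begin{align*}
\gap^{\theta-\epsilon}(b)+\gap^{\theta+\epsilon}(b)
&=2\,\gap^\theta(b)+k(\theta-\epsilon)+k(\theta+\epsilon)-2k(\theta)\\
&\ge2\,\gap^\theta(b)+G .
\end{align*}
So Lemma~\ref{l:two} applies to $\mu^{\theta-\epsilon}$ and $\mu^{\theta+\epsilon}$. Let $b$ be the action it provides, and write $\chi_b=\chi(P_{b,\mu_a},P_{b,\mu})$.

We have $\mu^\theta\ge(1-\theta)\mu$ and $\mu^\theta\ge(\theta+(1-\theta)w)\mu_a\ge v\mu_a$. Thus $2\mu^\theta\ge v(1-\theta)(\mu+\mu_a)$. The distributions $\mu^{\theta\pm\epsilon}$ have sum $2\mu^\theta$ and difference $2\epsilon(\mu_a-\mu)$, so
\begin{equation}\label{e:kink}
2\,\gap^\theta(b)+G\le16R\,\frac{4\epsilon^2}{v(1-\theta)}\,\chi_b
=\frac{64A^2RG^2(1-\theta)}{v\,\delta^2}\,\chi_b .
\end{equation}

It remains to pass from $\gap^\theta(b)$ to $\gap_\mu(b)$. We have $f(0)=\gap_\mu(b)$, $f(1)\ge-\delta$ and $f(\theta)\le\gap^\theta(b)$. Hence $(1-\theta)\gap_\mu(b)\le\gap^\theta(b)+\theta\delta$. By (\ref{e:wd}), $\Delta\le Av\delta$ and $G\le v\delta$. It follows that
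\[
(1-\theta)\bigl(\Delta+\gap_\mu(b)\bigr)\le\gap^\theta(b)+2Av\delta\le\frac{2Av\delta}G\bigl(2\,\gap^\theta(b)+G\bigr).
\]
Combining this with (\ref{e:kink}), and then with (\ref{e:wd}), gives
\[
\Delta+\gap_\mu(b)\le128A^3RG\,\chi_b/\delta\le\Gamma\,w\,\chi_b/\Delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:value}
For all $q$, $\zeta$ and $\eta$, the program in Step 2 of Figure~\ref{f:learner} has value at most $A^2G+64A\Gamma\eta\zeta$.
\end{lemma}
\begin{proof}
In the variables $p_b$ and $p_b\,g(b,o)$ the feasible set is compact and convex. For each $(a,z)$ the objective is continuous and convex, since its nonlinear terms are perspectives of squares with nonnegative coefficients. By the minimax theorem it suffices, for each distribution $\nu$ of $(a^*,z)$, to find $(p,g)$ whose $\nu$-average objective obeys the bound.

If $\Delta<A^2G$, play $\bar a$ and take $g=0$. The average objective is then $\Delta$.

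Otherwise take $a,b$ from Lemma~\ref{l:ratio}. Play $b$ with probability $\tau=\Delta/(\Delta+\gap_\mu(b))$ and $\bar a$ otherwise; note that $\tau=1$ if $b=\bar a$. The average of $\ell(p,z)-\ell(a^*,z)$ is $\Delta+\tau\,\gap_\mu(b)\le2\Delta$. Let $U=q_aP_{b,\mu}$ and $V=w_aP_{b,\mu_a}$, and set
\[
g(b,o)=r(o)\,e_a,\qquad r(o)=\frac{U(o)-V(o)}{8A\zeta\,(U(o)+V(o))}.
\]
For actions other than $b$ take $g=0$. This choice is feasible. The $\nu$-average of the expectation in the objective is
\[
\tau\sum_o\Bigl((U(o)-V(o))\,r(o)-\zeta\,(V(o)+4A\,U(o))\,r(o)^2\Bigr)\ge\frac{\tau\,\chi(U,V)}{16A\zeta}.
\]
Let $\rho=\sum_o\sqrt{P_{b,\mu}(o)P_{b,\mu_a}(o)}\le1$. Using (\ref{e:hell}) in the first and last steps,
\[
\chi(U,V)\ge q_a+w_a-2\rho\sqrt{q_aw_a}\ge w_a(1-\rho^2)\ge w_a(1-\rho)\ge\frac{w_a}4\,\chi(P_{b,\mu_a},P_{b,\mu}).
\]
By Lemma~\ref{l:ratio}, the average objective is at most
\[
2\Delta-\frac{\Delta^2}{64A\Gamma\eta\zeta}\le64A\Gamma\eta\zeta .\qedhere
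\]
\end{proof}

The theorems now follow.

\begin{proof}[Proof of Theorem~\ref{t:fore}]
In round $t$ take $L=L_t$. Lemmas~\ref{l:stable} and~\ref{l:large} hold almost surely at $x_t$, because $\cD_t$ has a density with respect to $\cD$. Let $\mathcal E_t$ be the event of Lemma~\ref{l:approx}, and drop the argument $x_t$. On $\mathcal E_t$, both $B_n^{-1}\hB_n$ and $\hB_n^{-1}B_n$ have norm at most $3/2$.

For part i, on $\mathcal E_t$ Lemma~\ref{l:large} gives
\[
8\hB_n^{-2}\preceq18B_n^{-2}\preceq18\bigl((Z^2+Z)I+Z\,n\,\Sigma(q_t)\bigr).
\]
So every $\zeta\ge18Z$ passes the test in Step~4, and $\zeta_t\le\Lambda+36Z$. Whether or not $\mathcal E_t$ holds, every $\zeta\ge3/\beta$ passes the test, so $\zeta_t\le\Lambda+24T$. Since $\E\,Z(x_t)\le8\Lambda/\sigma$, we get $\E\,\zeta_t\le\Lambda+288\Lambda/\sigma+24$.

For part ii, let $v_t=\zeta_t\,g_t^\top\Sigma(q_t)g_t$, and note that $v_t\le\zeta_t\|g_t\|^2\le1$. Let $n$ be the largest element of $\cN$ with $nv_t\le1$. Then $1/n\le2v_t+1/T$. Step~4 gives $8\|\hB_n^{-1}g_t\|^2\le1+nv_t\le2$. So on $\mathcal E_t$ we have $\|B_n^{-1}g_t\|\le3/4$, and Lemma~\ref{l:stable} yields
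\[
\ip{g_t}{\phi(q_t)}\le\Psi(L_{t+1})-\Psi(L_t)+4d\,v_t+(2d+1)/T .
\]
Outside $\mathcal E_t$, we use $\|g_t\|\le1$ to get $\ip{g_t}{\phi(q_t)}\le\Psi(L_{t+1})-\Psi(L_t)+2$.

The noise has mean zero and the second term of (\ref{e:F}) is negative, so $\Psi(L_{T+1})\le\min_\pi L_{T+1}(\pi)$. The constant field $\beta I$ shows that
\[
\Psi(\emptyset)\ge-2\bn\beta\sqrt d-|\cN|\,d\,\bigl(\ln(2\bn)+\tfrac12\bigr)=-O\bigl(d\ln^2(2T)\bigr).
\]
Summing over $t$ and taking expectations proves part ii.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\E_t$ denote expectation over $(a_t,o_t)$ given everything that precedes them. For a policy $\pi$, let $X_t^\pi$ be coordinate $\pi(x_t)$ of $g_t$. Then $|\Lambda X_t^\pi|\le1$. Since $e^s\le1+s+s^2$ for $|s|\le1$, and $\Lambda\le\zeta_t$,
\[
\E_t\,e^{\Lambda X_t^\pi}\le\exp\bigl(\Lambda\,\E_t[X_t^\pi+\zeta_t(X_t^\pi)^2]\bigr).
\]
Hence $Y^\pi=\sum_t\bigl(X_t^\pi-\E_t[X_t^\pi+\zeta_t(X_t^\pi)^2]\bigr)$ satisfies $\E\,e^{\Lambda Y^\pi}\le1$. By Jensen's inequality, $\E\max_\pi Y^\pi\le(\ln N)/\Lambda\le1$.

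Apply Lemma~\ref{l:value} with $(a,z)=(\pi(x_t),z_t)$, use $g^\top\Sigma(q)g\le\sum_cq_cg_c^2$, and sum over $t$. Simultaneously for all $\pi$,
\begin{align*}
\sum_t\bigl(\E_t\ell(a_t,z_t)&-\ell(\pi(x_t),z_t)\bigr)\le TA^2G+64A\Gamma\eta\sum_t\zeta_t\\
&+\frac1\eta\Bigl(\sum_t\E_t\bigl[\ip{g_t}{q_t}-4A\zeta_t\,g_t^\top\Sigma(q_t)g_t\bigr]-L_{T+1}(\pi)+Y^\pi\Bigr).
\end{align*}
Maximize over $\pi$, take expectations and apply Theorem~\ref{t:fore} with $d=A$. As $\Gamma=1024A^4R^2/m$, we obtain
\[
R_T=O\left(\frac{A^2RT}m+\frac{A^5R^2\,\eta\,T\Lambda}{\sigma m}+\frac{A\ln^2(2T)}\eta\right).
\]
The choice of $\eta$ proves part i. The upper bound in part ii follows, because there $T/m\le2J$ and $\Lambda=O(J\ln A)$.

For the lower bound, let $\cD$ be uniform on $J$ contexts, and let $\Pi$ consist of all $A^J$ policies. There are finitely many deterministic $m$-round learners, and the regret of each is continuous in $\mu$. So by the minimax theorem there is a prior on $\mu$ under which every learner has average regret at least $R^*(m)$. Draw $\mu_1,\ldots,\mu_J$ independently from this prior, and let $z_t\sim\mu_{x_t}$. Comparing with the policy that is optimal for each $\mu_j$ gives $R_T\ge\E\sum_t\gap_{\mu_{x_t}}(a_t)$.

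Context $j$ appears at least $m$ times with probability at least $1/2$, since the median of a binomial variable is at least the integer part of its mean. Condition on such a context sequence and on the other $\mu_i$. The first $m$ plays at context $j$ then form a randomized learner for $\mu_j$. So context $j$ contributes at least $R^*(m)/2$ on average. Summing over $j$, some choice of $\mu_1,\ldots,\mu_J$ gives $R_T\ge JR^*(m)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:struct}]
By (O), all loss differences are at most $W$. Suppose first that $\tau_t\le1/2$. Covariance is concave in the distribution, so
\[
\Sigma(p_t)\succeq\tfrac12\Sigma(q_t)+\frac{\tau_t}{d^2}\,I .
\]
Hence $\|g_t\|\le\eta Wd^2/\tau_t=1/\zeta_t$, as Theorem~\ref{t:fore} requires. Let $\E_t$ now also average over the pair $a,b$. The vector $\phi(a)-\phi(b)$ has second moment $2\Sigma(p_t)$. Conditions (L) and (O) therefore give
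\[
\E_t\,g_t=\eta\,u(z_t),\qquad
\E_t\,g_t^\top\Sigma(q_t)g_t\le\eta^2W^2d,\qquad
\E_t\,\ell(a_t,z_t)\le\ell(q_t,z_t)+\tau_tW .
\]
It follows that
\[
\E_t\,\ell(a_t,z_t)-\ell(\pi(x_t),z_t)\le\frac1\eta\,\E_t\ip{g_t}{\phi(q_t)-\phi(\pi(x_t))}+2\tau_tW .
\]
This also holds when $\tau_t>1/2$, since then $g_t=0$ and $2\tau_tW>W$. By Theorem~\ref{t:fore}, the expected sum over $t$ is
\[
O\left(\frac{d\ln^2(2T)}\eta+\frac{d^2W^2\eta\,T\Lambda}\sigma\right),
\]
and the choice of $\eta$ gives the claim.
\end{proof}

\section{Conclusions}\label{s:concl}
With i.i.d.\ or smoothed contexts and unlabeled data, the policy class and the feedback can be handled separately. An offline oracle yields a forecaster with a local-norm guarantee, and the game converts this guarantee into the regret rate it would have without side information. No model of the outcomes is needed.

Several questions remain. Theorem~\ref{t:main} depends polynomially on the number of actions, and we have removed this dependence only under conditions (L) and (O). A characterization of the structured games for which it can be removed would be valuable. It would also be useful to obtain the bound of Theorem~\ref{t:main}, for all games, without unlabeled contexts and with a practical number of oracle calls.

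\end{document}
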